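# Withholding Supply to Learn Reserve Prices in Multi-Unit Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to logarithmic factors, the minimax regret of a seller who repeatedly auctions $k\ge2$ identical units at a uniform price and observes only her revenue. Bids are i.i.d. from an arbitrary unknown distribution on $[0,1]$. If bidders outnumber units and all units are always offered, the regret over $T$ auctions is $\tilde\Theta(T^{2k/(3k+2)})$. Square-root regret is thus possible for two units and impossible for three. Offering fewer units never helps a seller who knows the distribution, yet it lowers the minimax regret to $\tilde\Theta(T^{3k/(5k+2)})$. With unlimited supply and at least two bidders, it lowers the regret from $\tilde\Theta(T^{2/3})$ to $\tilde\Theta(T^{3/5})$. We also find the optimal exponents when the reserve price may never decrease.

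**Index Terms**—Multi-unit auctions, online learning, partial feedback, minimax regret.

## I. INTRODUCTION

A wholesaler auctions $k$ identical units every day. She chooses a reserve price, the highest bidders who meet it win, and each winner pays the larger of the reserve and the highest losing bid. The platform reports only her revenue. On a day when demand exceeds supply, this number reveals an actual bid. On other days, it reveals only how many bidders met the reserve. How quickly can she find the best reserve? And should she sometimes discard units she could have sold, just to make the bidders compete and show her a bid?

The second question is suggested by the work of Cesa-Bianchi, Gentile, and Mansour [5] on a single unit. They observed that the second-highest bid carries information about every reserve above the current one. Their algorithm reconstructs the revenue curve from this bid and always plays the lowest reserve that may still be optimal. Its regret is $\tilde O(\sqrt T/\mu^*)$ for large $T$, where $\mu^*$ is the optimal expected revenue. Posted prices, which reveal no bid, have regret of order $T^{2/3}$ [11].

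The informative event in [5] is that a bidder meets the reserve and still loses. With several units this event becomes rarer, and with unlimited supply it disappears. But a seller with several units can make it more frequent, at a cost, by offering fewer. We determine what this option is worth.

### A. Our Results

There are $m\ge k\ge 2$ bidders in each auction, and $m$ is known. The case $k=m$ represents unlimited supply. We call an algorithm *withholding* if it may offer fewer than $k$ units. Withheld units are lost, and regret is always measured against the best reserve with all $k$ units on offer. No combination of a reserve and a smaller supply beats this benchmark (Fact 1), so withholding can only serve to gather information.

We prove that the minimax regret is $\tilde\Theta(T^\alpha)$, with $\alpha$ as follows. Hidden constants depend only on $k$.

| Reserve prices | Withholding | $k<m$ | Values for $k=2,3,4$ | $k=m$ |
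|---|---|---|---|---|
| unrestricted | no | $\frac{2k}{3k+2}$ | $\frac12,\ \frac6{11},\ \frac47$ | $\frac23$ |
| unrestricted | yes | $\frac{3k}{5k+2}$ | $\frac12,\ \frac9{17},\ \frac6{11}$ | $\frac35$ |
| nondecreasing | no | $\frac{k}{k+1}$ | $\frac23,\ \frac34,\ \frac45$ | $1$ |
| nondecreasing | yes | $\frac{2k-1}{3k-1}$ | $\frac35,\ \frac58,\ \frac7{11}$ | $\frac23$ |

For unrestricted reserves, withholding improves the exponent exactly when $k\ge3$ or supply is unlimited. The last two rows show that approaching the optimal reserve from below, as in [5], is polynomially suboptimal for every $k\ge2$.

Here is an informal account of the first two rows. Suppose the $\epsilon$-optimal reserves sell about $s\le 1$ units on average, and we want their expected sales to accuracy $\epsilon$. Measuring sales at $K$ reserves costs regret $Ks/\epsilon$. Between two of these reserves, the *change* in sales can be inferred from the clearing prices that fall between them. With $j$ units on offer, this takes $s^{1-j}/(K\epsilon^2)$ auctions, and the same auctions serve all $K$ gaps. Each costs regret $\epsilon$ if $j=k$, and $\epsilon+s^2$ if $j=1$. The exponents result from optimizing over $K$ and $j$ and taking the worst $s$.

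### B. Related Work

For $k\ge2$ and revenue feedback, the best distribution-free bound we know from earlier work is $\tilde O(T^{2/3})$, obtained by running a bandit algorithm on a grid [5], [11]. The entry $2/3$ in our first row is essentially the posted-price result of Kleinberg and Leighton [11]. The linear entry in the third row reflects a known obstruction for bandits with monotone action sequences [6]. We believe the other entries are new.

We borrow staged elimination and the inversion of an order statistic from [5]; see also [1]. The main lower bound perturbs an equal-revenue distribution, as in [11], and uses the averaging argument of [2]. The proof of Fact 1 uses the revenue curves of [4].

Reserves have also been learned from richer observations, for one unit [9] and for several [8]. Tang and Wang [15] design auctions given the exact law of one order statistic. Potfer et al. [13] study regret in uniform-price auctions from a bidder's side.

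Two recent papers enrich posted-price feedback in other ways. Jin et al. [10] study tradeoffs between value samples and pricing queries. Dai, Lin, and Slivkins [7] show that two choices in dynamic pricing can be as good as full feedback. Like us, they exploit the fact that an interval of small probability is cheap to estimate. In our problem, both the cost and the frequency of the extra observations are set by the auction and depend on the unknown distribution.

Finally, Roughgarden, Talgam-Cohen, and Yan [14] limit supply as a substitute for a reserve, obtaining prior-independent approximations without learning. Quantity decisions also affect learning in inventory models [12], where it is a larger stock that reveals more.

## II. UNRESTRICTED RESERVE PRICES

### A. Preliminaries

Set $\kappa=1/k$ if $k<m$, and $\kappa=0$ if $k=m$. We write $X\lesssim X'$ when $X\le CX'$ for a constant $C$ depending only on $k$, and $X\asymp X'$ when this holds in both directions. We assume $T\ge2$. Proofs are collected in the Appendix.

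Each auction has $m$ fresh i.i.d. bids in $[0,1]$, with unknown law $F$ and tail $q(p)=\mathbb P(B\ge p)$. Let $B^{(1)}\ge\dots\ge B^{(m)}$ be the ordered bids, let $B^{(m+1)}=0$, and let $N(p)$ count the bids that are at least $p$. The action $(p,j)$ sets reserve $p\in[0,1]$ and offers $j\in\{1,\dots,k\}$ units. The seller then observes only
$$R_j(p)=\min\{N(p),j\}\max\{p,B^{(j+1)}\}=p\min\{N(p),j\}+j\big(B^{(j+1)}-p\big)_+ .\tag{1}$$
Let $\mu_j(p)=\mathbb E R_j(p)$, $\mu=\mu_k$, and $\mu^*=\sup_p\mu(p)$. The regret of the actions $(p_t,j_t)$ is
$$\sum_{t=1}^T\big(\mu^*-\mu_{j_t}(p_t)\big).$$
Every term is nonnegative, for the following reason.

**Fact 1:** *For every $F$, $p$, and $j\le k$, we have $\mu_j(p)\le\mu^*$.*

We use three consequences of (1). Lowering the reserve by $1/T$ loses at most $k/T$. For $p>0$, the number of units sold is observable, being $\min\{R_j(p)/p,j\}$. And for every $x>p$,
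$$B^{(j+1)}\ge x\iff R_j(p)\ge jx,\qquad k\big(B^{(k+1)}-x\big)_+=\big(R_k(p)-kx\big)_+ .\tag{2}$$

For $u\in[0,1]$, define
$$g_j(u)=\mathbb P\big(\mathrm{Bin}(m,u)>j\big),\quad b_j(u)=\mathbb P\big(\mathrm{Bin}(m-1,u)=j\big),\quad a_j=\sum_{i=0}^{j-1}g_i,\quad w_j=\sum_{i=0}^{j-1}b_i .$$
Then $g_j'=mb_j$ and $a_j'=mw_j$, and $a_k$ is an increasing bijection from $[0,1]$ to $[0,k]$. The *expected sales* $y(p)=a_k(q(p))$ are nonincreasing in $p$, and
$$\mu(p)=p\,y(p)+k\,\mathbb E\big(B^{(k+1)}-p\big)_+ .\tag{3}$$
By (2), the last term can be estimated for all candidate reserves at once. The difficulty lies in estimating $y$.

We collect clearing prices in two *modes*. Each has a supply $j$ and a range $[0,Y]$ of expected sales:

- *large mode:* $j=\min\{k,m-1\}$ and $Y=k$;
- *single mode:* $j=1$ and $Y=1/2$.

In either mode, let $\beta$ be the restriction of $g_j\circ a_k^{-1}$ to $[0,Y]$. Thus $\mathbb P(B^{(j+1)}\ge p)=\beta(y(p))$ whenever $y(p)\le Y$. We extend $\beta^{-1}$ by the constant $Y$ beyond $\beta(Y)$.

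**Lemma 1:** *In either mode, $\beta$ is convex and strictly increasing, $\beta(0)=0$, and $\beta'(z)\gtrsim z^j$ on $(0,Y)$. Moreover, if $y(p)\le1/2$, then $\mu(p)-\mu_1(p)\le2k\,y(p)^2$.*

The next lemma carries an estimate of sales from one price to another. The statistical error of doing so shrinks with the difference $d$ in sales.

**Lemma 2:** *Fix a mode. Let $0<z\le z+d\le Y$ and $D=\beta(z+d)-\beta(z)$. If $\hat z\in[0,Y]$, $\hat D\ge0$, and $|\hat D-D|\le\sqrt{2D\lambda}+\lambda$, then*
$$\big|\beta^{-1}\big(\beta(\hat z)+\hat D\big)-(z+d)\big|\lesssim|\hat z-z|+\sqrt{d\lambda/z^j}+\lambda/z^j .$$

### B. The Algorithm

The target exponent is
$$\alpha=\frac2{3+2\kappa}\ \text{ without withholding},\qquad \alpha=\frac3{5+2\kappa}\ \text{ with withholding}.\tag{4}$$
Fix $\delta\in(0,1)$ and let $L=\ln(2T^2/\delta)$. The algorithm keeps a set $P$ of candidate reserves and proceeds in stages. A stage has an accuracy $\epsilon\le1$ and a regret budget $\Lambda=\epsilon^{-\alpha/(1-\alpha)}$. Since $\alpha\ge1/2$, we have $\Lambda\ge1/\epsilon$.

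The *levels* of a stage are the numbers $s=\epsilon,2\epsilon,4\epsilon,\dots$ not exceeding $k$. A level is *fine* if $s\le k\epsilon\sqrt\Lambda$, and *coarse* otherwise. Level $s$ has the *thresholds* $s(1+l/K_s)$, for $l=0,\dots,K_s-1$, where
$$K_s=s/\epsilon\ \text{ if $s$ is fine},\qquad K_s=\lceil\Lambda\epsilon/s\rceil\ \text{ if $s$ is coarse}.$$
Because $s/\epsilon$ is an integer and $\Lambda\epsilon/s\ge1/k$, we have
$$K_s\le s/\epsilon\ \text{ and }\ K_ss/\epsilon\lesssim\Lambda\ \text{ at all levels};\qquad s\ge2\epsilon\ \text{ and }\ s^2\ge\epsilon\ \text{ at coarse levels}.\tag{5}$$

A *level-$s$ probe* of $p$ plays $(p,k)$ for $\lceil24kLs/\epsilon^2\rceil$ rounds and returns the average number of units sold.

To *search* for a threshold $\theta$ of level $s$, we run binary search on the sorted set $P$. A price passes if its level-$s$ probe returns at least $\theta$. We place a fictitious passing price below $P$ and a fictitious failing price above it. After $O(\log T)$ probes, the search ends with a passing price immediately followed by a failing one. Let $P_\theta$ consist of the prices in $P$ up to and including that passing price.

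---

**Algorithm 1**

Start with $P=\{1/T,2/T,\dots,1\}$. For $\epsilon=1,\frac12,\frac14,\dots$, as long as $\epsilon\ge T^{\alpha-1}$:

1. **Label.** Search for every threshold of every level. Label each $p\in P$ by the largest $\theta$ with $p\in P_\theta$, or by $0$ if there is none. Prices with the same label form a *block*.

2. **Estimate sales.** If the label of $p$ is $0$ or belongs to a fine level, let $\hat y(p)$ be that label. For each coarse level $s$ with a nonempty block:
   - Use single mode if withholding is allowed and $s\le\frac16\epsilon^{\kappa/(1+\kappa)}$. Otherwise use large mode.
   - Let $\underline p$ be the lowest price in the blocks of this level. Play $(\underline p-1/T,j)$ for $n_s=\lceil Ls^{1-j}/(K_s\epsilon^2)\rceil$ rounds.
   - In each block, make a level-$s$ probe of the highest price $r$, and let $\hat z$ be the minimum of the result and $Y$. For each $p$ in the block, set $\hat y(p)=\beta^{-1}(\beta(\hat z)+\hat D)$, where $\hat D$ is the fraction of the $n_s$ revenues lying in $[jp,jr)$.

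3. **Eliminate.** Play $(\min P-1/T,k)$ for $\lceil L/\epsilon^2\rceil$ rounds. Let $\hat\mu(p)$ be $p\,\hat y(p)$ plus the average of $(R-kp)_+$ over the revenues $R$ of these rounds. Keep the prices with $\hat\mu(p)\ge\max_P\hat\mu-2C_0\epsilon$, where $C_0$ is the constant in Lemma 3.

After the last stage, play $(\min P,k)$. Stop whenever $T$ rounds have been played.

---

When withholding is not allowed, the algorithm does offer $k$ units throughout. Indeed, large mode has $j=k$ if $k<m$, while if $k=m$ then $\Lambda=\epsilon^{-2}$ and all levels are fine.

### C. Regret Analysis

Bernstein's inequality [3] implies that the average $\bar X$ of $n$ i.i.d. variables in $[0,b]$ with mean $\xi$ satisfies
$$|\bar X-\xi|\le\sqrt{2b\xi L/n}+bL/n\tag{6}$$
with probability at least $1-2e^{-L}$.

The algorithm plays in batches of identical actions. The length of a batch, and the at most $T$ averages computed from it, are fixed before it begins. At most $T$ batches begin within the horizon, and we may complete the last with fictitious rounds. Hence the event $\mathcal E$ that all these averages satisfy (6) has probability at least $1-\delta$.

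**Lemma 3:** *On $\mathcal E$, a price whose label belongs to level $s$ has $y(p)\le3s$. Moreover, there is a constant $C_0=C_0(k)$ such that on $\mathcal E$, whatever set $P$ a stage starts with, its estimates satisfy $|\hat\mu(p)-\mu(p)|\le C_0\epsilon$ for all $p\in P$.*

Adding up the cost of the batches gives the upper bounds in the first two rows of the table.

**Theorem 1:** *For every $m\ge k\ge2$ and every $F$, with probability at least $1-\delta$, Algorithm 1 has regret*
$$\lesssim T^\alpha\,\log^2T\,\log(T/\delta),$$
*where $\alpha$ is given by (4).*

Taking $\delta=1/T$ bounds the expected regret by $O(T^\alpha\log^3T)$.

### D. Lower Bounds

Both exponents are optimal for every number of bidders. In particular, supplies other than those of our two modes cannot improve the exponent.

**Theorem 2:** *Let $m\ge k\ge2$. For every $T$ and every possibly randomized algorithm, there is a bid distribution on which the expected regret is $\gtrsim T^\alpha$. Here $\alpha$ is given by (4), according to whether the algorithm may withhold.*

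The proof hides a small bump in a flat revenue curve. When there is no bump, a round that withholds units costs at least the probability that it reveals a bid. An algorithm with small regret therefore sees few bids in such rounds, which limits its ability to locate the bump.

## III. NONDECREASING RESERVE PRICES

We now require $p_1\le p_2\le\cdots$, a property of the algorithm in [5]. Since the seller can no longer probe a high price and return, we invert the law of the clearing price directly.

**Lemma 4:** *Fix a mode. Let $z\in[0,k]$ and $G=g_j(a_k^{-1}(z))$, and let $\hat G\ge0$ satisfy $|\hat G-G|\le\sqrt{2G\lambda}+\lambda$. Then*
$$|\beta^{-1}(\hat G)-\min\{z,Y\}|\lesssim\lambda^{1/(j+1)}.$$
*If $0<z\le Y$, then also $|\beta^{-1}(\hat G)-z|\lesssim\sqrt{\lambda/z^{j-1}}+\lambda/z^j$.*

The target exponent becomes
$$\alpha=\frac1{1+\kappa}\ \text{ without withholding},\qquad\alpha=\frac{2-\kappa}{3-\kappa}\ \text{ with withholding}.\tag{7}$$
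If $\alpha=1$, any fixed reserve attains it. Otherwise we use Algorithm 2. An *inversion of length $n$*, in a given mode, plays $(\min P-1/T,j)$ for $\lceil n\rceil$ rounds. For each $p\in P$ it returns $\beta^{-1}(\hat G)$, where $\hat G$ is the fraction of revenues that are at least $jp$.

---

**Algorithm 2**

Run Algorithm 1 with $\alpha$ from (7) and a sufficiently large $C_0=C_0(k)$, replacing Steps 1 and 2 as follows. Let $M$ be the maximum of $\hat\mu$ in the previous stage, with $M=0$ in the first stage.

- **(a)** Without withholding, obtain $\hat y$ from a large-mode inversion of length $L\epsilon^{-k-1}$.
- **(b)** With withholding, if $k<m$ and $M\ge\epsilon^\kappa+6C_0\epsilon$, obtain $\hat y$ from a large-mode inversion of length $L\epsilon^{\kappa-3}$.
- **(c)** In the remaining case, obtain $\hat y_1$ in single mode and $\hat y_2$ in large mode, from inversions of length $L\epsilon^{-2}$. Set $\hat y=\hat y_1+(\hat y_2-\frac12)_+$.

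---

The reserves never decrease, because $P$ only shrinks.

**Theorem 3:** *Let $m\ge k\ge2$, and let $\alpha$ be given by (7). If $\alpha<1$, then for every $F$, Algorithm 2 has regret $\lesssim T^\alpha\log(T/\delta)$ with probability at least $1-\delta$. Conversely, in all cases, every possibly randomized algorithm with nondecreasing reserves has expected regret $\gtrsim T^\alpha$ on some distribution supported on two points.*

## IV. CONCLUSIONS AND DISCUSSION

When a seller sees only her revenue, the number of units she offers controls what she learns. Withholding has no value under a known distribution, but it can reduce the regret by a power of $T$. Already with two buyers and unlimited supply, mixing posted prices with second-price auctions for one unit achieves regret $\tilde O(T^{3/5})$, and this exponent is optimal.

For $k<m$, our hard instances are thin markets, whose expected sales decrease with $T$. This agrees with the second bound of Lemma 4, which gives inversion error of order $n^{-1/2}$, up to logarithms, when sales are bounded away from zero. For $k=m$, the hard instances have sales of constant order.

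We have not optimized the logarithmic factors or the dependence on $k$. The rates when $k$ grows with $T$ remain open.

## APPENDIX
## MAIN PROOFS

*Proof of Fact 1:* Let $v(u)=\max\{x\in[0,1]:q(x)\ge u\}$, which exists by left continuity of $q$. Then $v(u)\ge x$ if and only if $u\le q(x)$. We may therefore write the bids as $v(U_1),\dots,v(U_m)$, with the $U_i$ independent and uniform, and break ties in favor of smaller $U_i$.

Let $W_j$ be the $j$th smallest of $U_2,\dots,U_m$, with $W_m=1$. Then $\mathbb P(W_j>u)=w_j(u)$ for $u<1$. Under $(p,j)$, bidder 1 wins when $U_1\le\min\{q(p),W_j\}$. She then pays at most $v(\min\{q(p),W_j\})$, with equality if $v(q(p))=p$. Setting $\rho(u)=uv(u)$ and $H_j(u)=m\,\mathbb E\rho(\min\{u,W_j\})$, we obtain
$$\mu_j(p)\le H_j(q(p)),\quad\text{with equality if }v(q(p))=p.\tag{8}$$
Given $u$, let $p=v(u)$. Then $u\le q(p)$, and $v$ equals $p$ on $[u,q(p)]$. Hence $H_k(u)\le H_k(q(p))=\mu(p)\le\mu^*$.

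For $j<k$ and $t=u/(1-u)$,
$$\frac{w_k(u)}{w_j(u)}=1+\frac{\sum_{j\le i<k}\binom{m-1}it^{i-j}}{\sum_{i<j}\binom{m-1}it^{i-j}}$$
is nondecreasing in $u$, and $w_j(0)=w_k(0)=1$. So there is a variable $V\in[0,1]$, independent of $W_k$, with $\mathbb P(V>u)=w_j(u)/w_k(u)$ for $u<1$. Then $\min\{V,W_k\}$ has the law of $W_j$. It follows that $H_j(u)=\mathbb EH_k(\min\{u,V\})\le\mu^*$. $\square$

*Proof of Lemma 1:* At $z=a_k(u)$ we have $\beta'(z)=b_j(u)/w_k(u)$. Suppose first that $z\le1/2$. Since $1-(1-u)^m=g_0(u)\le z$, we have $(1-u)^m\ge1/2$. Thus $1/2\le w_k\le1$ on $[0,u]$, and
$$z\le mu\le2z.\tag{9}$$
Using $\binom{m-1}j\ge(m/(2j))^j$, we get $\beta'(z)\ge\frac12(z/(2j))^j$.

In single mode, (9) gives $u\le1/m$. On this range $b_1$ increases and $w_k$ does not, so $\beta$ is convex.

In large mode with $k=m$, we have $\beta(z)=(z/m)^m$, and the claims are immediate. In large mode with $k<m$, each $b_i/b_k$ with $i<k$ is decreasing, so $\beta'$ increases. For $z>1/2$ this also gives $\beta'(z)\ge\beta'(1/2)\gtrsim z^k$.

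Finally, $R_k(p)=R_1(p)$ unless $N(p)\ge2$. If $y(p)\le1/2$, then by (9) this event has probability at most $(mq(p))^2/2\le2y(p)^2$. $\square$

*Proof of Lemma 2:* The function $\Psi(z,t)=\beta^{-1}(\beta(z)+t)$ is nondecreasing in $z$. Take $0\le z_1<z_2\le Y$ and let $e=\Psi(z_1,t)-z_1$. If $z_2+e<Y$, then $\beta(z_1+e)-\beta(z_1)=t$, and convexity gives $\beta(z_2+e)-\beta(z_2)\ge t$. Hence $\Psi(z_2,t)\le z_2+e$, which also holds if $z_2+e\ge Y$. So $\Psi$ is 1-Lipschitz in its first argument, and it suffices to treat $\hat z=z$.

The function $\psi(t)=\Psi(z,t)-z$ is concave and nondecreasing, with $\psi(0)=0$ and $\psi(D)=d$. Lemma 1 gives $\psi(t)\lesssim t/z^j$, which settles the case $D=0$. For $D>0$, every concave nondecreasing $\psi$ with $\psi(0)=0$ satisfies
$$|\psi(\hat D)-\psi(D)|\le\frac{\psi(D)}D\,|\hat D-D|.\tag{10}$$
The right-hand side is at most $\sqrt{2d\lambda\cdot d/D}+\lambda d/D$, and $d/D\lesssim z^{-j}$. $\square$

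*Proof of Lemma 3:* By (6), a level-$s$ probe of a price with expected sales $y$ has error at most
$$\epsilon\sqrt{y/(12s)}+\epsilon^2/(24s).$$
If $y\le3s$, this is less than $\epsilon$. If $y>3s$, it is at most $y/6+y/72$, so the probe returns more than $2s$. Thus, for a threshold $\theta\in[s,2s)$, passing implies $y\ge\theta-\epsilon$ and failing implies $y\le\theta+\epsilon$. By monotonicity of $y$, these two bounds hold throughout $P_\theta$ and $P\setminus P_\theta$, respectively.

A price with label $0$ therefore has $y(p)\le2\epsilon$. A price with label $\theta$ in level $s$ has
$$\theta-\epsilon\le y(p)\le\theta+s/K_s+\epsilon\le3s,\tag{11}$$
because $\theta+s/K_s$ either is the next threshold or exceeds $k$. This proves $|\hat y(p)-y(p)|\le2\epsilon$ for label $0$ and for fine levels.

At a coarse level, let $r$ be the highest price in the block of $p$. Put $z=y(r)$ and $d=y(p)-y(r)$. By (5) and (11),
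$$z\ge s/2,\qquad0\le d\le3s/K_s,\qquad y(p)\le Y,\qquad|\hat z-z|\le\epsilon.$$
By (2), the mean of $\hat D$ is $\mathbb P(p\le B^{(j+1)}<r)=\beta(z+d)-\beta(z)$. Lemma 2, with $\lambda=L/n_s\le K_s\epsilon^2s^{j-1}$, gives
$$|\hat y(p)-y(p)|\lesssim\epsilon+\epsilon+K_s\epsilon^2/s\lesssim\epsilon.$$
By (2) and (6), Step 3 estimates the last term of (3) with error $\lesssim\epsilon$. None of these constants depends on $P$. $\square$

*Proof of Theorem 1:* We work on $\mathcal E$. Let $p^\circ$ maximize $\mu$ on the initial grid. Rounding a price $p\ge1/T$ down to the grid loses at most $k/T$. For $p<1/T$, (1) gives $R_k(p)\le R_k(1/T)+k/T$. Hence $\mu(p^\circ)\ge\mu^*-k/T$.

By Lemma 3, $p^\circ$ is never eliminated, and the survivors of a stage have $\mu(p)\ge\mu(p^\circ)-4C_0\epsilon$. Also $\epsilon\ge1/T$. So in a stage of accuracy $\epsilon$, every round with supply $k$ has regret $\lesssim\epsilon$. This includes the first stage, where $\epsilon=1$.

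Level $s$ makes $\lesssim K_s\log T$ probes. By (5), their total regret is
$$\lesssim K_s\log T\cdot Ls/\epsilon\lesssim L\Lambda\log T.$$
Step 3 has regret $\lesssim L/\epsilon\le L\Lambda$.

The remaining batch of a coarse level has length $n_s\le1+Ls^{2-j}/(\Lambda\epsilon^3)$. Suppose each of its rounds has regret $\lesssim\gamma$. Then the batch has regret $\lesssim L\Lambda$, provided that
$$\gamma\,s^{2-j}\epsilon^{-3}\lesssim\Lambda^2.\tag{12}$$
We check (12) in the four possible cases.

1. *No withholding, so $k<m$.* Here $j=k$, $\gamma=\epsilon$, and $s\ge\epsilon\sqrt\Lambda=\epsilon^{2/(k+2)}$. As $k\ge2$, the left side is at most $\epsilon^{-4k/(k+2)}=\Lambda^2$.
2. *Withholding, large mode, $k<m$.* Here $j=k$, $\gamma=\epsilon$, and $s\gtrsim\epsilon^{1/(k+1)}$. The left side is $\lesssim\epsilon^{-3k/(k+1)}=\Lambda^2$.
3. *Withholding, large mode, $k=m$.* Here $s\asymp1$, $\gamma=1$, and $\Lambda^2=\epsilon^{-3}$.
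4. *Single mode.* Here $y(\underline p)\le3s\le1/2$. By Lemma 1 and (5), each round has regret $\lesssim\epsilon+s^2\lesssim s^2$. With $\gamma=s^2$, the left side is $(s/\epsilon)^3\le\epsilon^{-3/(1+\kappa)}=\Lambda^2$.

There are $\lesssim\log T$ levels, so a stage has regret $\lesssim L\Lambda\log^2T$. The budget $\Lambda$ at least doubles between stages and never exceeds $T^\alpha$. All stages together therefore contribute $\lesssim LT^\alpha\log^2T$. The last stage has $\epsilon<2T^{\alpha-1}$, so the subsequent rounds contribute $\lesssim T^\alpha$. $\square$

*Proof of Theorem 2:* Let $\nu=1$ without withholding and $\nu=2$ with it. For a small constant $c=c(k)\le1/10$, set
$$K=2\big\lceil T^{1/(2\nu+1+2\kappa)}\big\rceil,\qquad s=K^{-2\kappa}/8,\qquad\sigma=s/m,\qquad\eta=cK^{-\nu}.$$
Then
$$sT\asymp K^{2\nu+1},\qquad K^{\nu+1}\asymp T^\alpha,\qquad s^k\le K^{-2}\ \text{ if }k<m.\tag{13}$$

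*The distributions.* Partition $[1/2,1]$ into intervals $I_1,\dots,I_K$ of equal length. Let $\phi_i$ be the symmetric tent function of height one on $I_i$, and let $\phi_0=0$. For $0\le i\le K$, the law $F_i$ has an atom $1-2\sigma$ at zero and tail
$$q_i(x)=\frac\sigma x\big(1+\eta\phi_i(x)\big),\qquad\tfrac12\le x\le1.$$
It has an atom $\sigma$ at one and density $f_i(x)=\sigma x^{-2}(1+\eta\phi_i(x)-x\eta\phi_i'(x))$ on $(1/2,1)$. This is a valid law, since $|f_i/f_0-1|\le5K\eta\le1/2$. Bounding relative entropy by the chi-square divergence, and using $F_0(I_i)\le2\sigma/K$, we get
$$\mathrm{KL}(F_0\|F_i)\le\int_{I_i}\frac{(f_0-f_i)^2}{f_i}\le100K\sigma\eta^2.\tag{14}$$

For $p<1/2$, almost surely $R_j(p)$ equals $R_j(1/2)$ if the latter exceeds $j/2$, and equals $2pR_j(1/2)$ otherwise. Playing $1/2$ thus earns at least as much and lets the seller simulate the feedback of $p$. We may assume that all reserves lie in $[1/2,1]$.

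*The cost of an action.* Under $F_i$, we have $\rho(u)=\min\{u,\sigma\}+\sigma\eta\phi_i(v(u))$ for $u\le2\sigma$, and equality holds in (8). Since $m\,\mathbb E\min\{\sigma,W_j\}=m\int_0^\sigma w_j=a_j(\sigma)$,
$$\mu_j(p)=a_j(\sigma)+s\eta\,\mathbb E\,\phi_i\big(v(\min\{q_i(p),W_j\})\big).\tag{15}$$
The argument of $\phi_i$ equals $p$ unless $W_j<2\sigma$, an event of probability at most $2s\le1/4$. For $i\ge1$, the expectation in (15) is therefore at least $3/4$ at the midpoint of $I_i$, and at most $1/4$ outside $I_i$. So under $F_i$, every round with $p\notin I_i$ has regret at least $s\eta/2$.

Under $F_0$, a round with $j<k$ has regret at least
$$a_k(\sigma)-a_j(\sigma)\ge g_j(\sigma)\ge\binom m{j+1}\sigma^{j+1}(1-\sigma)^m\gtrsim s^{j+1}.\tag{16}$$
Let $Z=\mathbb E_0\sum_ts^{j_t+1}\mathbf 1\{j_t<k\}$. Without withholding, $Z=0$. With withholding, if $Z>K^3$, then (13) and (16) prove the theorem using $F_0$. In both cases we may now assume $Z\le K^{2\nu-1}$.

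*The information in an action.* The revenue is a function of the following richer observation: the count $N(p)$ and, if $N(p)>j$, the list of bids that are at least $p$.

We use the inequality $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$. It shows that the count contributes at most $4s\eta^2\mathbf 1\{p\in I_i\}$ to the relative entropy between $F_0$ and $F_i$.

Given the count, the listed bids are i.i.d. from the bid law conditioned on $[p,1]$. By the chain rule, the relative entropy between the two conditional laws is at most $\mathrm{KL}(F_0\|F_i)/q_0(p)$. The expected length of the list is
$$\mathbb E_0\big[N(p)\mathbf 1\{N(p)>j\}\big]=mq_0(p)\,\mathbb P\big(\mathrm{Bin}(m-1,q_0(p))\ge j\big)\le mq_0(p)(2s)^j\mathbf 1\{j<m\}.$$
By (14), one round therefore has relative entropy
$$\lesssim s\eta^2\mathbf 1\{p\in I_i\}+K\eta^2s^{j+1}\mathbf 1\{j<m\}.$$

Let $\mathbb P_i$ be the law of the whole history under $F_i$. The chain rule over rounds and (13) give
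$$\frac1K\sum_{i=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\lesssim\frac{\eta^2sT}K+K\eta^2\Big(Ts^{k+1}\mathbf 1\{k<m\}+Z\Big)\lesssim c^2.$$
Choose $c$ so that the left side is at most $1/8$. Let $T_i$ count the rounds with $p_t\in I_i$. The inequalities of Pinsker and Jensen yield
$$\frac1K\sum_{i=1}^K\mathbb E_iT_i\le\frac TK+\frac T4\le\frac{3T}4.$$
Some $F_i$ thus forces expected regret at least $s\eta T/8\gtrsim T^\alpha$. $\square$

*Proof of Lemma 4:* Convexity gives $\beta(z)\le z\beta'(z)$. Hence, by Lemma 1,
$$\big(\beta^{1/(j+1)}\big)'(z)\ge\frac1{j+1}\big(\beta'(z)/z^j\big)^{1/(j+1)}\gtrsim1\qquad\text{on }(0,Y).$$
So $t\mapsto\beta^{-1}(t^{j+1})$ is Lipschitz on $[0,\infty)$, with a constant depending only on $k$. Considering $G\ge\lambda$ and $G<\lambda$ separately gives $|\sqrt{\hat G}-\sqrt G|\le3\sqrt\lambda$. Therefore
$$\big|\hat G^{1/(j+1)}-G^{1/(j+1)}\big|\le(3\sqrt\lambda)^{2/(j+1)}.$$
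Since $\beta^{-1}(G)=\min\{z,Y\}$, the first bound follows. The second follows from (10) applied to $\beta^{-1}$, together with $G=\beta(z)\gtrsim z^{j+1}$. $\square$

*Proof of Theorem 3, upper bound:* Define $\mathcal E$ as before and work on this event. We show by induction over stages that $|\hat y-y|\lesssim\epsilon$ on $P$, with a constant independent of $C_0$. We can then choose $C_0$ so that $|\hat\mu-\mu|\le C_0\epsilon$. As in Theorem 1, $p^\circ$ survives and rounds with supply $k$ have regret $\lesssim\epsilon$.

In case (a), the first bound of Lemma 4 applies with $\lambda=\epsilon^{k+1}$. The inversion has regret $\lesssim L\epsilon^{-k}=L\Lambda$.

In case (b), the accuracy of the previous stage gives $y(p)\ge\mu(p)\ge M-6C_0\epsilon\ge\epsilon^{1/k}$ for all $p\in P$. The second bound of Lemma 4, with $\lambda=\epsilon^{3-\kappa}$, gives error $\lesssim\epsilon+\epsilon^{2-\kappa}\lesssim\epsilon$. The inversion has regret $\lesssim L\epsilon^{\kappa-2}=L\Lambda$.

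In case (c), Lemma 4 gives $|\hat y_1-\min\{y,\frac12\}|\lesssim\epsilon$. In large mode, the map $G\mapsto(\beta^{-1}(G)-\frac12)_+$ has Lipschitz constant $\lesssim1$ by Lemma 1. So $(\hat y_2-\frac12)_+$ estimates $(y-\frac12)_+$ with error $\lesssim\epsilon$, and the claim on $\hat y$ follows.

Moreover, $\mu^*\lesssim\epsilon^\kappa$ in case (c). This is trivial in the first stage or when $k=m$, and otherwise follows from $\mu^*\le M+2C_0\epsilon+k/T$. No round has regret above $\mu^*$, so the two inversions have regret $\lesssim L\epsilon^{\kappa-2}=L\Lambda$.

Adding Step 3 and summing as in Theorem 1 gives regret $\lesssim LT^\alpha$. $\square$

*Proof of Theorem 3, lower bound:* Let $s\le s_0$, where $s_0=s_0(k)$ is a small constant. Let $\eta\le1/2$ and $\sigma=s/m$. Under $F_\pm$, a bid equals $1$ with probability $u_\pm=\sigma(1\pm\eta)$, and otherwise equals
$$\ell=\frac{a_k(\sigma)-kg_k(\sigma)}{k(1-g_k(\sigma))}.$$
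Since $g_j(u)\le4s^2$ for $j\ge1$ and $u\le2\sigma$, we have $\ell=s/k+O(s^2)$.

When the high bid has probability $u$, we have
$$\mu_j(p)\le\mu_j(\ell)=j\ell+j(1-\ell)g_j(u)\ \text{ for }p\le\ell,\qquad\mu_j(p)\le\mu(1)=a_k(u)\ \text{ for }p>\ell.$$
The difference $\mu(1)-\mu(\ell)$ vanishes at $u=\sigma$, by the choice of $\ell$. For $u\le2\sigma$, its derivative in $u$ is
$$m\big(w_k(u)-k(1-\ell)b_k(u)\big)=m(1-O(s))\ge m/2.$$
Also, $\mu(\ell)-\mu_j(\ell)\ge\ell-4ks^2\ge s/(2k)$ for $j<k$. Consequently:

- under $F_+$, each round with $p\le\ell$ has regret at least $s\eta/2$;
- under $F_-$, each round with $p>\ell$ has regret at least $s\eta/2$;
- under $F_-$, each round with $p\le\ell$ and $j<k$ has regret at least $s/(2k)$.

A round with $p\le\ell$ reveals only a Bernoulli variable of mean $g_j(u_\pm)$, which is constant if $j=m$. For $j<m$, we have $g_j(u_+)-g_j(u_-)\lesssim\eta s^{j+1}$ and $s^{j+1}\lesssim g_j(u_+)\le1/2$. The relative entropy of such a round is therefore $\lesssim\eta^2s^{j+1}$.

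Stop the history when a reserve above $\ell$ is first chosen, before its revenue is seen. Let $\mathbb Q_\pm$ be the laws of the stopped history. Let $n_-$ be the expected number of rounds with $p\le\ell$ and $j<k$ under $F_-$. Then
$$\mathrm{KL}(\mathbb Q_-\|\mathbb Q_+)\lesssim\eta^2\big(Ts^{k+1}\mathbf 1\{k<m\}+s^2n_-\big).\tag{17}$$

Without withholding, $n_-=0$, and we take $s=s_0T^{-\kappa/(1+\kappa)}$ and $\eta=c$. With withholding, we take $s=s_0T^{-\kappa/(3-\kappa)}$ and $\eta=cT^{-(1-\kappa)/(3-\kappa)}$. In this case we may assume $sn_-\le T^\alpha$, since otherwise $F_-$ already forces the claimed regret.

In both cases, the right side of (17) is $\lesssim c^2$, and $s\eta T=s_0cT^\alpha$. Choose $c\le1/2$ so that the relative entropy is at most $1/2$.

The event $A=\{p_{\lceil T/2\rceil}\le\ell\}$ is determined by the stopped history, so Pinsker's inequality gives $\mathbb Q_+(A)+\mathbb Q_-(A^c)\ge1/2$. By monotonicity, at least $T/2$ reserves are at most $\ell$ on $A$, and at least $T/2$ exceed $\ell$ on $A^c$. The expected regrets under $F_+$ and $F_-$ therefore sum to at least $s\eta T/8\gtrsim T^\alpha$. $\square$
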